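# Drift or diffusion? The minimax detection boundary for changes in discretely observed ergodic diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests for a change in the diffusion matrix of a $d$-dimensional diffusion process observed $n$ times with step $h_n=n^{-a}$. The drift is an unknown periodic function with $s$ bounded derivatives, and it may change as well. For all integers $d,s\ge1$ and all $0<a<1$, we prove that the smallest change which can be attributed to the diffusion matrix has size
$$
n^{-1/2}+\left(\frac{h_n^2}{n\,(n+h_n^{-d/2})}\right)^{\frac{2(s+1)}{4s+8+d}},
$$
up to factors $n^{o(1)}$. This is also the minimax rate for estimating the diffusion matrix. The rate has three phases. In one of them, the optimal procedure obtains its information from quick returns of the path to places that it has just left.

## 1. Introduction

Let $X$ be the $\mathbb R^d$-valued solution of
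$$
dX_t=b_t(X_t)\,dt+A_t^{1/2}\,dW_t,\qquad X_0=x_0, \tag{1.1}
$$
where $W$ is a standard Wiener process. The drift $b_t$ is an unknown $\mathbb Z^d$-periodic function and $A_t$ is an unknown positive definite matrix. Both are piecewise constant in time. Between changes, $X$ modulo $\mathbb Z^d$ is ergodic. The data are $X_{ih_n}$, $0\le i\le n$, where $h_n\to0$ and $nh_n\to\infty$.

When the behaviour of a path changes, one wants to know which coefficient is responsible. In continuous time the quadratic variation decides this. With discrete data, a change in the drift also alters the variance of the increments. We ask how large a change in $A_t$ must be before no change in the drift can explain it.

Change point tests for the diffusion coefficient were studied by De Gregorio and Iacus (2008), Song and Lee (2009), Lee (2011) and Song (2020). Negri and Nishiyama (2017) test both coefficients together. Tonaki, Kaino and Uchida (2020) introduced adaptive cusum tests designed to tell which coefficient has changed; see also Tonaki and Uchida (2021). Their first step tests the diffusion coefficient without using the drift, under the condition $nh_n^2\to0$. Our question arises from that step.

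For a parametric drift, the sampling condition can be relaxed (Kessler, 1997; Gobet, 2002; Uchida and Yoshida, 2012; Nguyen, 2026). Nonparametric estimation of a diffusion function is treated by Gobet, Hoffmann and Reiß (2004) and Chorowski (2018) for $d=1$. Hoffmann and Ray (2022) and Nickl (2024) treat multivariate models in which the diffusivity determines the drift. These results do not give the cost of an unknown multivariate drift. Here we determine its exponent in every dimension and at every polynomial sampling rate.

Several ingredients come from earlier work.

- The estimator follows the theory of integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). Its cubic terms are truncated in the manner of Kerkyacharian and Picard (1996) and Robins et al. (2008).
- Lemma 2 combines the transformation of Zvonkin (1974) with the paracontrolled ansatz of Gubinelli, Imkeller and Perkowski (2015).
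- Lemma 4 is a form of the splitting of Nummelin (1978). For approximate splitting, see Bertail and Clémençon (2006).
- Small eddies are known to enhance diffusion (Majda and Kramer, 1999). Cotter and Pavliotis (2009) discuss the effect on estimation.
- Wang et al. (2008) and Shen et al. (2020) hide a variance shift in a random regression function. Our lower bound needs a different construction, because the drift acts nonlinearly on the transition density.

Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs.

## 2. Main results

Fix integers $s,N_0\ge1$ and numbers $R\ge2$ and $0<t_0<1/2$. Let $\mathcal B$ be the set of $\mathbb Z^d$-periodic vector fields with $\|\nabla^jb\|_\infty\le R$ for $0\le j\le s$. Derivatives are weak, so $s=1$ means Lipschitz. Let $\mathcal A$ be the set of symmetric matrices with eigenvalues in $[1/R,R]$. We work under the following conditions.

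**[A1]** The map $t\mapsto b_t\in\mathcal B$ is a deterministic step function with at most $N_0$ jumps.

**[A2]** $A_t=A_1$ for $t\le t^*nh_n$ and $A_t=A_2$ afterwards, where $A_1,A_2\in\mathcal A$ and $t_0\le t^*\le1-t_0$.

**[A3]** $h_n=n^{-a}$ for a fixed $a\in(0,1)$.

The coefficients and the change times may depend on $n$. Procedures may be randomized. When there is no change, $P_{A,b}$ denotes the law of the data. Set
$$
\gamma=\min\left\{\frac12,\ \frac{2(s+1)\big(1+2a+\max(1,ad/2)\big)}{4s+8+d}\right\}.
$$
The rate in the abstract is of order $n^{-\gamma}$.

### 2.1. Test for the diffusion matrix

We test $H_0:A_1=A_2$ against $H_1(r):|A_1-A_2|\ge r$. The drift may change under either hypothesis.

**Theorem 1.** Assume [A3]. For every $\delta>0$ there is an estimator $\hat A_n$ such that
$$
\sup_{A\in\mathcal A,\ b\in\mathcal B,\ x_0}P_{A,b}\big(|\hat A_n-A|>n^{-\gamma+\delta}\big)\to0 .
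$$
The same holds if only a block of $\lfloor cn\rfloor$ consecutive observations is used, for fixed $c>0$.

Divide the first $\lfloor t_0n\rfloor$ increments into $2N_0+1$ nearly equal blocks. On each block compute the estimator of Theorem 1, with $\delta/3$ in place of $\delta$. Let $\bar A_1$ be the entrywise median of the results. Define $\bar A_2$ in the same way from the last $\lfloor t_0n\rfloor$ increments, and put
$$
T_n=n^{\gamma-\delta/2}\,|\bar A_1-\bar A_2| .
$$

**Theorem 2.** Assume [A1]–[A3]. Then $P(T_n>1)\to0$ uniformly over $H_0$, and $P(T_n>1)\to1$ uniformly over $H_1(n^{-\gamma+\delta})$.

### 2.2. The limit on the power of tests

**Theorem 3.** Assume [A3]. Let $\delta>0$ and $\vartheta_n=n^{-\gamma-\delta}$. There are finitely supported probability measures $\pi_0,\pi_1$ on the divergence-free elements of $\mathcal B$ such that, uniformly in $x_0$,
$$
\left\|\int P_{I,b}\,\pi_0(db)-\int P_{I-\vartheta_ne_1e_1^{\mathsf T},\,b}\,\pi_1(db)\right\|_{TV}\to0 .
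$$

**Corollary 4.** Assume [A1]–[A3]. For any tests of $H_0$ against $H_1(n^{-\gamma-\delta})$, the sum of the two maximal error probabilities has lower limit at least $1$. Thus the minimax separation rate is $n^{-\gamma+o(1)}$. The minimax rate for estimating $A$ is the same.

**Remark 1.** Divergence-free drifts have the uniform invariant law, so knowing the invariant law need not improve the exponent. When $nh_n^{d/2}\le1$, the proof of Theorem 1 uses neither periodicity nor ergodicity.

**Remark 2.** We do not determine the factors $n^{o(1)}$, and we do not treat state-dependent diffusion matrices. The estimator is built to attain the exponent, and its constants are large.

## 3. Examples

**Example 1 (the uncorrected cusum statistic).** Let $A_t=I$, and let the drift jump from $0$ to a constant $v\neq0$. The mean of $|X_{ih_n}-X_{(i-1)h_n}|^2/h_n$ jumps from $d$ to $d+h_n|v|^2$. A cusum statistic of squared increments therefore confuses this drift change with a change of order $h_n$ in $A_t$. It cannot resolve changes below $n^{-\min(a,1/2)}$. One has $\gamma>a$ for every $a<1/2$.

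**Example 2 (Lipschitz drifts).** For $s=1$ the exponent is as follows.

| Dimension | Sampling exponent | $\gamma$ |
|---|---|---|
| $d\le4$ | $0<a<1$ | $1/2$ |
| $5\le d\le8$ | $a\le(d-4)/16$ | $8(1+a)/(d+12)$ |
| $5\le d\le8$ | $a\ge(d-4)/16$ | $1/2$ |
| $d\ge9$ | $a\le2/d$ | $8(1+a)/(d+12)$ |
| $d\ge9$ | $2/d\le a\le1/4$ | $(4+(2d+8)a)/(d+12)$ |
| $d\ge9$ | $a\ge1/4$ | $1/2$ |

The two nonparametric phases have a simple interpretation. An eddy of diameter $r\ll\sqrt{h_n}$ is seen through pairs of observations within distance $r$ of each other. For $d\ge3$ there are about $n(n+h_n^{-d/2})r^d$ such pairs. The first term counts visits that are far apart in time, and the second counts quick returns.

## 4. Proofs

In the lemmas the coefficients do not change. Put $\varepsilon=\sqrt{h_n}$ and $Y_t=X_{th_n}/\varepsilon$, so that we observe $Y_0,\dots,Y_n$. The generator of $Y$ is $L=\frac12A:\nabla^2+\beta\cdot\nabla$, where $\beta$ has period $1/\varepsilon$ and
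$$
\|\nabla^j\beta\|_\infty\le R\varepsilon^{j+1},\qquad 0\le j\le s. \tag{4.1}
$$
Write $P_t$ for the semigroup, $p_t$ for its density, and $p=p_1$. Let $\mathsf g_t$ be the $N(0,tA)$ density. Set
$$
\theta=\varepsilon^{s+1},\quad m=\max(1,n\varepsilon^d),\quad \kappa=(nm\theta^4)^{\frac1{4s+8+d}},\quad
\rho=\theta^2\kappa^{-2s-2}=\Big(\frac{\kappa^{d+4}}{nm}\Big)^{1/2}. \tag{4.2}
$$
Then $n^{-\gamma}=\max(n^{-1/2},\rho)$.

Let $\eta>0$ be small and put $\ell=n^\eta$. We write $x\prec y$ if $|x|\le C_\eta\ell^Cy$, with an exponent $C$ independent of $\eta$. A quantity is *negligible* if it is $O(n^{-N})$ for every $N$. The ball of radius $r$ about the origin is $B_r$.

Let $\Pi_k$, $k=1,2,4,\dots$, be the Littlewood–Paley blocks on $\mathbb R^d$, and let $\mathcal C^t=B^t_{\infty,\infty}$. We use the usual product, paraproduct and multiplier estimates in Besov spaces (Bahouri, Chemin and Danchin, 2011, Chapter 2).

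We say that $u\in\mathcal S^t$ if $u=u'+u''$, where $\|u'\|_{\mathcal C^N}\le C_N$ for all $N$ and $\|u''\|_{\mathcal C^t}\prec\theta$. This class is closed under products and smooth functions. Its members satisfy $\|\Pi_ku\|_\infty\prec\theta k^{-t}$ for $k\ge\ell/C$.

For any drift, the conditional moments of an increment are denoted by
$$
f(x)=E_x(Y_1-x),\qquad q(x)=E_x(Y_1-x)(Y_1-x)^{\mathsf T}.
$$

Lemma 1 collects classical estimates. Lemmas 2–4 serve the upper bound, and Lemmas 5–7 serve the lower bound.

**Lemma 1.** Assume (4.1) in parts (i) and (ii).

(i) For $0<\tau<1$ and $t\le1$,
$$
p_t(x,y)+\sqrt t\,|\nabla_xp_t(x,y)|+|\partial_Ap_t(x,y)|\le C_\tau\mathsf g_{(1+\tau)t}(y-x),\qquad p(x,y)\ge c_\tau\mathsf g_{1-\tau}(y-x).
$$
For $t\le\varepsilon^{-2}$, we have $|p_t-\mathsf g_t|\le C\varepsilon\sqrt t\,\mathsf g_{2t}$ and $\|\partial_t^jP_t\|_{\infty\to\infty}\le C_jt^{-j}$.

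(ii) On the torus, $Y$ has an invariant density $\varepsilon^d\mu_*$ with $c\le\mu_*\le C$ and $|\nabla\mu_*|\le C\varepsilon$. The transition density on the torus differs from it by at most $Ct^{-d/2}e^{-c\varepsilon^2t}$. For $d\ge3$ and a stationary start, with norms taken over one period,
$$
\operatorname{Var}\sum_{i\le n}G(Y_i)\le Cn\varepsilon^d\min\big\{\varepsilon^{-2}\|G\|_2^2,\ \|G\|_2^2+\|G\|_1^2\big\}. \tag{4.3}
$$
For $d\ge3$, $0\le G\le1$ and any start, $\sum_{i\le n}G(Y_i)/(1+m\|G\|_1)$ has uniformly exponential tails.

(iii) Let the drift be any $\tilde\beta\in\mathcal S^s$, and let $\|v\|_\infty\le C$. Then $P_1v,f,q\in\mathcal S^{s+2}$ and $P_1^*v\in\mathcal S^{s+1}$. Moreover,
$$
\|P_1v\|_{\mathcal C^3}\le C\|v\|_\infty,\qquad \|f\|_{\mathcal C^3}+\|q-A\|_{\mathcal C^3}\le C\|\tilde\beta\|_{\mathcal C^1}.
$$

*Proof.* The upper bounds in (i) come from the Duhamel series around $\mathsf g_t$ and the analyticity of the semigroup. The lower bound follows from Girsanov's theorem and the near-diagonal lower bound of Aronson (1967).

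Aronson's bounds give Doeblin's condition at time $\varepsilon^{-2}$, and hence the mixing estimate. Summing covariances gives (4.3). Summing the transition densities bounds $\sup_xE_x\sum G(Y_i)$ by $C(1+m\|G\|_1)$, and Khas'minskii's lemma gives the tails.

For (iii), note that $f$ and $q$ are the values at time $1$ of the solutions of
$$
\partial_tf=Lf+\tilde\beta,\qquad \partial_tq=Lq+A+2\operatorname{sym}(\tilde\beta f^{\mathsf T}+A\nabla f^{\mathsf T})
$$
with zero initial data. By Schauder estimates (Lunardi, 1995), $P_1v,f,q\in\mathcal C^{s+2}$ and $P_1^*v\in\mathcal C^{s+1}$ are locally Lipschitz functions of $\tilde\beta\in\mathcal C^s$. It remains to compare $\tilde\beta$ with its smooth part. ∎

From now on $A_0\in\mathcal A$ is a preliminary value of $A$. The next lemma expresses $q$ through $A$ and only $1+\eta$ derivatives of $f$.

**Lemma 2.** There is an analytic map $\mathcal M$ from the ball $|A-A_0|+\|f\|_{\mathcal C^{1+\eta}}\le\ell^{-C}$ to $L^\infty$, with $\|\mathcal M\|_\infty\prec1$ and $\mathcal M(A,0)=A$, which has the following properties.

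(a) If $|A-A_0|\prec\varepsilon$ and the drift $\tilde\beta\in\mathcal S^s$ satisfies $\|\tilde\beta\|_{\mathcal C^1}\prec\varepsilon$, then $q-\mathcal M(A,f)$ is negligible.

(b) The Taylor coefficients $\mathcal M_j$ of $\mathcal M(A_0,\cdot)$ at $0$ are multilinear Fourier multipliers. For $r\in\{2,\infty\}$ and $N\ge0$,
$$
\|\langle x\rangle^{-N}\mathcal M_j[f_1,\dots,f_j]\|_{L^r}\prec\|\langle x\rangle^{-N}f_1\|_{B^{1+\eta}_{r,\infty}}\prod_{i\ge2}\|f_i\|_{\mathcal C^{1+\eta}},
$$
where the power of $\ell$ does not depend on $N$.

*Proof.* Let $T$ be Bony's paraproduct, and sum over repeated indices. Put
$$
K(w,f)=w_i\nabla f^i-\nabla T_{w_i}f^i .
$$
This is the sum of $T_{\nabla f^i}w_i-T_{\nabla w_i}f^i$ and the resonant product of $w_i$ and $\nabla f^i$. Hence $K$ is bounded from $\mathcal C^{1+\eta}\times\mathcal C^{1+\eta}$ to $\mathcal C^{1+\eta}$.

For small $f\in\mathcal C^{1+\eta}$ and $u^\sharp\in\mathcal C^{2+\eta}$, define
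$$
w=(I+K(\cdot,f))^{-1}\nabla u^\sharp,\qquad u=Uu^\sharp=u^\sharp+T_{w_i}f^i,\qquad \Xi(x)=x+f(x).
$$
Then $\nabla u=w_i\nabla\Xi^i$. For $H\in\mathcal C^\eta$ and $\xi\in\mathbb C^d$, set
$$
V^\xi u^\sharp=\tfrac12\nabla\Xi^i\cdot A\nabla w_i+H\cdot w+\nabla(\xi\cdot\Xi)\cdot A\nabla u+\Big(\xi\cdot H+\tfrac12\nabla(\xi\cdot\Xi)\cdot A\nabla(\xi\cdot\Xi)\Big)u .
$$
The operators $U,V^\xi:\mathcal C^{2+\eta}\to\mathcal C^\eta$ are analytic in $(A,f,H,\xi)$. At $(A_0,0,0,0)$ they equal $I$ and $L_0=\frac12A_0:\nabla^2$.

Let $\Gamma=\{1+te^{\pm3\pi i/4}:t\ge0\}$, and let $\oint$ denote $(2\pi i)^{-1}$ times the integral over $\Gamma\cap\{|z|\le\ell\}$. On this set, a Neumann series defines $R_z^\xi=(zU-V^\xi)^{-1}$ whenever the parameters are within $\ell^{-2}$ of $(A_0,0,0,0)$. Consider the equation
$$
\oint e^zR_z^0(H/z-f)\,dz=0\quad\text{in }\mathcal C^{2+\eta}. \tag{4.4}
$$
Up to a negligible error, its derivative in $H$ at the centre is the multiplier $(e^{L_0}-I)/L_0$. This multiplier is elliptic of order $-2$, so it is an isomorphism from $\mathcal C^\eta$ to $\mathcal C^{2+\eta}$. The implicit function theorem gives an analytic solution $H(A,f)$ on a ball of radius $\ell^{-C}$. With this $H$, define
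$$
\mathcal M(A,f)=\nabla_\xi^2\Big|_{\xi=0}\ e^{\xi\cdot f}\oint e^zUR_z^\xi e^{-\xi\cdot f}\,dz .
$$
We subtract a negligible function of $A$ so that $\mathcal M(A,0)=A$ exactly.

*Proof of (a).* Take the true $f$ and $H=L\Xi=P_1\tilde\beta$. Since $f$ is small in $\mathcal C^3$, the operator $U$ is an isomorphism of $\mathcal C^{2+\eta}$. Differentiating $\nabla u=w_i\nabla\Xi^i$ gives
$$
V^\xi u^\sharp=L^\xi u,\qquad L^\xi=e^{-\xi\cdot\Xi}Le^{\xi\cdot\Xi}.
$$
Hence $UR^\xi_z=(z-L^\xi)^{-1}$. Next,
$$
\int_0^1P_tH\,dt=P_1\Xi-\Xi=P_1f .
$$
By Laplace inversion, this $H$ solves (4.4) up to the negligible contribution of $|z|>\ell$. It therefore differs negligibly from $H(A,f)$. Finally,
$$
E_xe^{\xi\cdot(Y_1-x)}=\big(e^{\xi\cdot f}e^{L^\xi}e^{-\xi\cdot f}\big)(x),
$$
and two differentiations in $\xi$ give (a).

*Proof of (b).* Each $\mathcal M_j$ is a finite sum of contour integrals of finite compositions. Their factors are products, derivatives, $T$, $K$, and multipliers of order $\pm2$ with uniform symbol bounds. These operations remain bounded when one argument lies in $B^t_{2,\infty}$ in place of $\mathcal C^t$. Their kernels decay rapidly, so they also remain bounded under polynomial weights. ∎

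We now construct a local estimator. Fix a small $c_0>0$ depending only on $a$ and $d$. Call $(\tilde\beta,\mu)$ a *local model* if
$$
\tilde\beta\in\mathcal S^s,\qquad \|\tilde\beta\|_{\mathcal C^1}\prec\varepsilon,\qquad \mu\in\mathcal S^{s+1},\qquad \|\mu-1\|_\infty\le n^{-c_0}.
$$
Here $\mu$ plays the role of a design density, and it need not be invariant. To a local model we attach
$$
y=(y^1,y^2,y^3)=\big(\mu-1,\ \mu f,\ \mu(q-A_0)\big).
$$
Let $\psi$ be a Schwartz function with integral $1$ and compact spectrum, and put
$$
\Phi(y)=\int\psi\Big\{A_0+\frac{y^3}{1+y^1}-\mathcal M\Big(A_0,\frac{y^2}{1+y^1}\Big)\Big\}dx=\sum_{j\ge1}\Phi_j[y,\dots,y].
$$

Choose powers of two $k_0\asymp\ell\max(1,\sqrt{\varepsilon\kappa})$ and $k_*\asymp\ell^2\max(1,\kappa)$. By (4.2), $(\varepsilon\kappa)^{4s+8+d}\le m^2$. It follows that
$$
\ell k_0\le Ck_*,\quad \varepsilon k_*\le Ck_0^2,\quad k_0^{d+4}\prec m,\quad \theta^2k_*^{-2s-2}\prec n^{-\gamma},\quad k_*^{d+4}\prec mn^{1-2\gamma}. \tag{4.5}
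$$
Call a tuple of frequencies *admissible* if, after sorting it as $k_1\ge k_2\ge\cdots$ and padding it with ones,
$$
k_1\le k_*,\qquad k_1k_3\le k_*k_0,\qquad k_4\le k_0 .
$$
With $J=\lceil8/c_0\rceil$, define, for finite signed measures $y_1,\dots,y_J$,
$$
Z(y_1,\dots,y_J)=\sum_{j=1}^J\ \sum_{(k_1,\dots,k_j)\text{ admissible}}\Phi_j[\Pi_{k_1}y_1,\dots,\Pi_{k_j}y_j].
$$
Let $\phi$ be a smooth cutoff at scale $\ell$ which equals $1$ on $B_{\ell/2}$ and is supported in $B_\ell$.

**Lemma 3.** Let $|A-A_0|\prec\varepsilon$, and let $y$ come from a local model.

(a) $|Z(\phi y,\dots,\phi y)-(A-A_0)|\prec\varepsilon|A-A_0|+n^{-\gamma}$.

(b) Take one term of $Z$ and one of the three components in each of its slots. Let $S$ be a nonempty set of slots, and insert $\phi y$ in the other slots. The kernel $Q_S$ of the resulting multilinear form satisfies
$$
m^{-|S|}\|Q_S\|_{L^2}^2\prec(n/m)\,n^{-2\gamma}.
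$$
If every slot in $S$ carries the first component, the bound holds with an extra factor $\varepsilon^2$.

*Proof.* By interpolation, $\|y\|_{\mathcal C^{3/2}}\le Cn^{-c_0/4}$. The full dyadic expansion of $\Phi(y)$ therefore converges absolutely, and the degrees above $J$ contribute $O(1/n)$ in total. Since $\psi$ has compact spectrum, a term of degree at most $J$ vanishes unless
$$
k_1\le Ck_2. \tag{4.6}
$$

*Proof of (a).* By the weighted bound of Lemma 2(b), we may replace $\phi y$ by $y$. By Lemma 2(a) and Cauchy's estimates,
$$
|\Phi(y)-(A-A_0)|\prec\varepsilon|A-A_0|+n^{-1}.
$$
It remains to bound the inadmissible terms.

Let $y_0=\sum_{k\le k_0}\Pi_ky$, $\mu_0=1+y_0^1$ and $f_0=y_0^2/\mu_0$. Write
$$
\|u\|_{(k)}=\|u\|_\infty+k^{-1-\eta}\|u\|_{\mathcal C^{1+\eta}},\qquad e_k=\theta k^{-s-1}(1+k/k_*).
$$
For $k>k_0$, the commutator $c_k=\Pi_k(\mu f)-f\Pi_k\mu$ satisfies $\|c_k\|_{(k)}\prec\theta k^{-s-2}$. Indeed, the part of $f$ above frequency $k/16$ has this size. For the remaining part, only frequencies of $\mu$ of order $k$ contribute, and the commutator gains a factor $1/k$.

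Since $\mu_0(f-f_0)=\sum_{k>k_0}c_k$, we get $\|f-f_0\|_{(k_0)}\prec\theta k_0^{-s-2}$. Put $r_k=\Pi_k(\mu f)-f_0\Pi_k\mu$. Then $r_k=c_k+(f-f_0)\Pi_k\mu$, so by (4.5),
$$
\|r_k\|_{(k)}\prec e_k/k,\qquad \|\Pi_k\mu\|_{(k)}+\|\Pi_ky^3\|_\infty\prec e_k. \tag{4.7}
$$

Consider first the terms with at least four frequencies above $k_0$. Their sum is the fourth-order Taylor remainder at $t=1$ of $t\mapsto\Phi(y_0+t(y-y_0))$. Along this line the argument of $\mathcal M$ is
$$
f_0+\frac{t\mu(f-f_0)}{\mu_0+t(\mu-\mu_0)} .
$$
It stays in the domain of $\mathcal M$ for complex $|t|\le\ell^{-C}/e_{k_0}$. By Cauchy's estimate and (4.5), the remainder is $\prec e_{k_0}^4\prec\theta^2k_*^{-2s-2}$.

By (4.5) and (4.6), the other inadmissible terms have exactly two or three frequencies above $k_0$. Summing over their low frequencies gives derivatives of $\Phi$ at $y_0$. The $i$-th derivative of $y^2/(1+y^1)$ at $y_0$ is a combination of products of $\mu_0^{-i}$, one factor $r_k$, and $i-1$ factors $\Pi_{k'}\mu$. The chain rule and (4.7) give
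$$
\big|D^i\Phi(y_0)[\Pi_{k_1}y,\dots,\Pi_{k_i}y]\big|\prec k_1^{3\eta}\,\frac{k_1}{k_i}\,e_{k_1}\cdots e_{k_i},\qquad i=2,3.
$$
We sum this bound under (4.6). The range $k_1>k_*$ contributes
$$
\prec\theta^2k_*^{-2s-2}\big(1+\theta k_*k_0^{-s-2}\big).
$$
In the range $k_1\le k_*$, $k_1k_3>k_*k_0$, each term is
$$
\prec\theta^3k_1^{-2s-1}k_3^{-s-2}\le\theta^3(k_*k_0)^{-3(s+1)/2},
$$
because $s\ge1$ and $k_1\ge k_3$. Both contributions are $\prec n^{-\gamma}$ by (4.5).

*Proof of (b).* We have $\|\Pi_k(\phi y)\|_{\mathcal C^{1+\eta}}\prec1/k$, with an extra factor $\varepsilon$ for the second and third components. Let $i_0\in S$ be a slot of highest frequency in $S$. Apply Plancherel's theorem in the other slots of $S$. Then use Lemma 2(b), with $r=2$ in slot $i_0$ and exponentials in those other slots. This gives
$$
m^{-|S|}\|Q_S\|^2_{L^2}\prec\frac{k_{i_0}^2}{m}\prod_{i\in S\setminus\{i_0\}}\frac{k_i^{d+2}}{m}\prod_{i\notin S}k_i^{-2}.
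$$
The factors $k_i^{d+2}/m$ with $i\ge4$ are $\prec1$.

If $1,2\in S$, the bound is $\prec m^{-2}k_1^{d+4}\max(1,k_3^{d+2}/m)$. This is $\prec m^{-2}k_*^{d+4}$, since $k_1k_3\le k_*k_0$. Otherwise, by (4.6), $k_{i_0}^2$ is bounded or is cancelled by $k_1^{-2}$ or $k_2^{-2}$. The bound is then $\prec m^{-1}\max(1,k_*^{d+2}/m)$. In both cases (4.5) gives the claim.

Finally, $\Phi(y^1,0,0)=0$, so every nonzero term contains a second or third component. This gives the factor $\varepsilon^2$. ∎

When $m=1$, we obtain independent measurements at one place by conditioning on quick returns. The conditioning changes the drift, but it leaves $A$ unchanged.

**Lemma 4.** Let $|A-A_0|\prec\varepsilon$ and fix an integer $N$. Take the starting point of $Y$ as the origin. There is a randomized stopping rule, called a trial, with the following properties.

- It lasts at most $\ell^3$ steps, except with negligible probability.
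- It succeeds with probability at least $c>0$, and then it returns $J$ pairs $(x_i,z_i)$.
- Given success, their joint density is $1+O((\ell^C\varepsilon)^N)$ times that of $J$ independent copies of a pair $(x,z)$.
- The random measure
$$
\hat y=\phi\cdot\big\{|B_{2\ell}|\,\delta_x\,(1,z,zz^{\mathsf T}-A_0)-(1,0,0)\big\}
$$
has covariance operator $\prec1$ on $L^2$. Its mean is $\phi y$ for a local model, up to a negligible uniform error.

*Proof.* Let $O=B_{2\ell}$, $O'=B_{3\ell}$ and $t_1=\lceil\ell^2\rceil$. Let $\mathsf g'$ be the $N(0,t_1A_0)$ density.

A *link* starts at $u\in O'$, waits $t_1$ steps and arrives at some $u'$. It is accepted with probability $c\ell^{-d}1_{O'}(u')/\mathsf g'(u'-u)$, where $c$ is small enough for this to be at most $1$. By Lemma 1(i), the kernel of an accepted link is $c\ell^{-d}(1+O(\ell^C\varepsilon))$ on $O'\times O'$. This is a small perturbation of a rank one operator. Splitting off its leading eigenprojection shows that $N$ consecutive accepted links have kernel
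$$
c'\,v_-(u)\,v_+(u')\,\big(1+O((\ell^C\varepsilon)^N)\big),\qquad c'\asymp\ell^{-d},\quad |v_\pm-1|\prec\varepsilon\ \text{ on }O'. \tag{4.8}
$$
Put $v_\pm=0$ outside $O'$.

A *round* has four stages:

1. Run $N$ links.
2. Take one step, and require its endpoint $x$ to lie in $O$.
3. Take one more step, with increment $z$, and record $(x,z)$.
4. Wait until the first integer time at which the path is outside $O$.

A trial consists of $J$ rounds followed by $N$ links. It fails as soon as a link is rejected, a link would start outside $O'$, or the requirement in stage 2 is violated. The assertions on duration and success probability follow from Lemma 1(i).

Let $v(u)=E_uv_-(Y_\sigma)$, where $\sigma=\min\{i\ge0:Y_i\notin O\}$. By (4.8) and the strong Markov property, the joint density of the records factorizes as claimed. The density of $(x,z)$ is proportional to
$$
1_O(x)\,(P_1^*v_+)(x)\,p(x,x+z)\,v(x+z).
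$$
The covariance bound follows. To compute the mean of $\hat y$, we may redefine $v_\pm=1$ outside $O'$, at negligible cost. Then $\|v-1\|_\infty\prec\varepsilon$, and $\bar v=P_1v$ equals $v$ on $O$.

We claim that $L\bar v$ is negligible on $B_{3\ell/2}$. Fix $u$ in that ball and put $F(t)=P_tv(u)$. The function
$$
F(t+1)-F(t)=P_t(P_1v-v)(u)
$$
is negligible for $1\le t\le2\ell$, because $P_1v-v$ vanishes on $O$. By interpolation, its derivatives are negligible too. Hence, for $j\ge1$, the mean of $F^{(j)}$ over $[\ell,\ell+1]$ is negligible. On this interval we therefore have $\sup|F^{(j)}|\le\sup|F^{(j+1)}|$ up to a negligible error. Since $|F^{(j)}|\le C_j\ell^{-j}$ there for every $j$, the function $F'$ is negligible there. Approximate periodicity transfers this to $F'(1)=L\bar v(u)$.

The operator $\bar v^{-1}L(\bar v\,\cdot)$ has diffusion matrix $A$, potential $L\bar v/\bar v$, and drift
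$$
\tilde\beta=\beta+A\nabla\log\bar v .
$$
By the Feynman–Kac formula, the first two moments of $z$ given $x\in B_\ell$ differ negligibly from those for $\tilde\beta$. Let $\mu$ be the multiple of $(P_1^*v_+)\bar v$ that has average $1$ over $O$. Since $|\operatorname{div}\beta|\le C\varepsilon^2$, we have $\|\mu-1\|_\infty\prec\varepsilon$. By Lemma 1(iii), $(\tilde\beta,\mu)$ is a local model. ∎

In Lemmas 5–7 we assume $\gamma<1/2$. Then $d>4s$, $\kappa>1$ and $\rho=n^{-\gamma}$. We take $A=\operatorname{diag}(\sigma,1,\dots,1)$ with $1/2\le\sigma\le1$. Let $\mathbb L=\prod_ip(Y_{i-1},Y_i)$ be the likelihood, and let $\partial_{\mathbf b}$ denote differentiation in the drift in direction $\mathbf b$.

Partition the torus into cubes $Q$ of side $\asymp1/\kappa$, called cells. Write $Q\sim Q'$ if $4Q$ meets $4Q'$. Choose smooth $\phi_Q$ supported in $2Q$, with $\sum_Q\phi_Q^2=1$ and $|\nabla^j\phi_Q|\le C_j\kappa^j$. For $\lambda\ge\kappa$, define the periodic divergence-free field
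$$
\mathbf b_{Q,\lambda}=(\partial_2,-\partial_1,0,\dots,0)\,\frac{\phi_Qe^{i\lambda x_2}}{i\lambda},
$$
where $x_2$ is measured from the centre of $Q$. The function $e^{-i\lambda x_2}\mathbf b_{Q,\lambda}$ is affine in $1/\lambda$, with constant term $\phi_Qe_1$.

**Lemma 5.** Let $\beta$ be divergence-free and satisfy (4.1). Suppose that $|\nabla^j\beta|\le C_j\Lambda_Q^j$ on $4Q$ for all $j$, where $\kappa\le\Lambda_Q\le n\kappa$. There are constants $N_1$ and $c_1,\dots,c_{N_1}$, depending only on $a,d,s,\eta$, such that
$$
\Big\|\partial_\sigma\mathbb L-\frac18\sum_Q\sum_{l=1}^{N_1}c_l\lambda^2\,\partial_{\mathbf b}\partial_{\bar{\mathbf b}}\mathbb L\Big\|_{L^1}\le C\rho^{-1}\log n .
$$
In each summand, $\lambda=l\ell\Lambda_Q$ and $\mathbf b=\mathbf b_{Q,\lambda}$.

*Proof.* *Step 1: an expansion in $1/\lambda$.* We have
$$
e^{-i\lambda x_2}(\partial_t+L)e^{i\lambda x_2}=-\frac{\lambda^2}2(I-E_\lambda),\qquad E_\lambda=\frac{2i}\lambda(\partial_2+\beta_2)+\frac2{\lambda^2}(\partial_t+L).
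$$
Let $F(t,\cdot)$ be supported in $2Q$ and vanish for $t$ near $1$. Put $\tilde F=2\lambda^{-2}\sum_{j<N}E_\lambda^jF$. Dynkin's formula gives
$$
\int_u^1P_{t-u}\big(e^{i\lambda x_2}F(t)\big)dt=e^{i\lambda x_2}\tilde F(u)+\int_u^1P_{t-u}\big(e^{i\lambda x_2}E_\lambda^NF(t)\big)dt. \tag{4.9}
$$
The same identity holds for the adjoint semigroup, whose drift is $-\beta$.

We apply (4.9) to amplitudes containing $\nabla_xp_t$, $\nabla_yp_t$ or $\nabla_x\nabla_yp_t$ with $t\ge1/4$. These are $O(\mathsf g_{(1+\tau)t})$ by Lemma 1(i) and the Chapman–Kolmogorov equation. By interior parabolic regularity at scale $1/\Lambda_Q$, each further space derivative in $2Q$ costs $C\Lambda_Q$, and each time derivative costs $C\Lambda_Q^2$. Thus each factor $E_\lambda$ gains $C/\ell$. All remainders below are $O(\ell^{-N}\mathsf g_{1+\tau}(y-x))$.

Start from $\partial_{\mathbf b}P_1=\int_0^1P_t(\mathbf b\cdot\nabla)P_{1-t}\,dt$, and split it smoothly into the parts $t\le3/4$ and $t\ge1/4$. Apply (4.9) to the first part. In the second, integrate by parts using $\operatorname{div}\mathbf b=0$, and apply the adjoint identity. Up to a remainder,
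$$
\partial_{\mathbf b}p(x,y)=e^{i\lambda x_2}F^-_\lambda(x,y)+e^{i\lambda y_2}F^+_\lambda(x,y). \tag{4.10}
$$
Here $F^\pm_\lambda$ are polynomials in $1/\lambda$ divisible by $\lambda^{-2}$, and $|F_\lambda^\pm|\le C\lambda^{-2}\mathsf g_{1+\tau}$. The function $F^-_\lambda$ vanishes unless $x\in2Q$, and $F^+_\lambda$ vanishes unless $y\in2Q$.

Next,
$$
\partial_{\mathbf b}\partial_{\bar{\mathbf b}}P_1=2\operatorname{Re}\int_{t_1+t_2+t_3=1}P_{t_1}(\bar{\mathbf b}\cdot\nabla)P_{t_2}(\mathbf b\cdot\nabla)P_{t_3}.
$$
Insert a smooth partition $\chi_1+\chi_2+\chi_3=1$, with $\chi_j$ supported in $t_j\ge1/4$.

In the part containing $\chi_3$, apply (4.9) to the $t_2$-integral. In $\operatorname{div}(\bar{\mathbf b}e^{i\lambda x_2}\tilde F)$ the phases cancel. What remains is a polynomial in $1/\lambda$ with leading term $2\lambda^{-2}\chi_3\,\partial_1(\phi_Q^2\partial_1p_{t_3})$, evaluated at $t_2=0$. The part containing $\chi_1$ is symmetric to this one, and $\chi_1+\chi_3=1$ when $t_2=0$. In the part containing $\chi_2$, put both gradients on $p_{t_2}$ and apply (4.9) at both ends. Up to a remainder,
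$$
\partial_{\mathbf b}\partial_{\bar{\mathbf b}}p=\frac4{\lambda^2}\dot p_Q+\sum_{j\ge3}\lambda^{-j}F_{Q,j}+O\big(\lambda^{-4}1_{2Q}(x)1_{2Q}(y)\,\mathsf g_{1+\tau}\big). \tag{4.11}
$$
The sum is finite, and $F_{Q,j}$ does not depend on $\lambda$. The function $\dot p_Q$ is the kernel of $\int_0^1P_t\,\partial_1\phi_Q^2\partial_1P_{1-t}\,dt$. In particular, $\sum_Q\dot p_Q=2\partial_\sigma p$.

*Step 2: cancellation.* The number of cells and the frequencies are bounded by fixed powers of $n$. Choose $N$ so large that the remainders contribute $o(1)$ to all the sums below. Take $N_1=4N+2$ and solve the Vandermonde system
$$
\sum_lc_l\,l^{-j}=1_{\{j=0\}},\qquad 0\le j<N_1 .
$$
Put $u_i^{Q,l}=(\partial_{\mathbf b}p/p)(Y_{i-1},Y_i)$ and $M_i^{Q,l}=\sum_{1\le j\le i}u_j^{Q,l}$, with $u_0^{Q,l}=0$. The function in the statement equals $-\mathbb L\sum_i(D_i'+D_i'')$, where
$$
D_i'=\frac{\frac18\sum_{Q,l}c_l\lambda^2\partial_{\mathbf b}\partial_{\bar{\mathbf b}}p-\partial_\sigma p}{p}(Y_{i-1},Y_i)+\frac14\operatorname{Re}\sum_{Q,l}c_l\lambda^2\,\bar u_{i-1}^{Q,l}u_i^{Q,l},
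$$
$$
D_i''=\frac14\operatorname{Re}\sum_{Q,l}c_l\lambda^2\,\bar M_{i-2}^{Q,l}u_i^{Q,l}.
$$
Both sequences are martingale differences.

In $D_i'$, the leading terms of (4.11) cancel $\partial_\sigma p$, and the weights $c_l$ annihilate the terms $F_{Q,j}$. They also annihilate the product $\bar F_\lambda^+F_\lambda^-$ in $\bar u_{i-1}u_i$, because its two phases are evaluated at the same point and cancel.

Every remaining term requires two of $Y_{i-2},Y_{i-1},Y_i$ to lie in the same cube $2Q$. This event has probability $O(\kappa^{-d})$. On it the terms are $O(\kappa^{-2})$, apart from factors $\mathsf g_{1+\tau}/p$, which the Gaussian tails absorb when $\tau$ is small. Hence
$$
\sum_iE|D_i'|^2\le Cn\kappa^{-d-4}+o(1).
$$

*Step 3: the other pairs.* By (4.10) and the bounded overlap of the cubes $2Q$, up to remainders,
$$
E\big[|D_i''|^2\mid Y_0,\dots,Y_{i-2}\big]\le C\kappa^{-d}\sum_{Q,l}|M_{i-2}^{Q,l}|^2\,e^{-c\operatorname{dist}(Y_{i-2},Q)^2}.
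$$
By Lemma 1(ii), outside an event of negligible probability, $\sum_ie^{-c\operatorname{dist}(Y_i,Q)^2}\le m\log^2n$ for every $Q$. The exceptional event is harmless, because the fourth moments of $M^{Q,l}$ grow polynomially. Doob's inequality and (4.10) give
$$
\sum_{Q,l}E\max_i|M_i^{Q,l}|^2\le Cn\kappa^{-4}.
$$
Therefore $\sum_iE|D_i''|^2\le Cnm\kappa^{-d-4}\log^2n=C\rho^{-2}\log^2n$. The lemma follows from the Cauchy–Schwarz inequality. ∎

**Lemma 6.** Let $\beta$ satisfy (4.1). Let $\mathbf b$ be a real periodic field supported in $2Q$ with $|\mathbf b|\le C$, and let $0<\alpha\le\theta\kappa^{-s}/\ell$. Then
$$
\alpha^j\|\partial_{\mathbf b}^j\mathbb L\|_{L^1}\le C_j\ell^{-j/2}\qquad\text{for all }j\ge1 .
$$

*Proof.* In the Duhamel formula for $\partial_{\mathbf b}^jp$, keep the support restriction only on the last factor $\mathbf b$. Lemma 1(i) gives
$$
|\partial^j_{\mathbf b}p(x,y)|\le C\int_0^1\!\!\int_{2Q}(1-t)^{-1/2}\,\mathsf g_{(1+\tau)t}(z-x)\,\mathsf g_{(1+\tau)(1-t)}(y-z)\,dz\,dt,
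$$
where $2Q$ includes its periodic copies. Splitting at $t=1/2$, we obtain
$$
|\partial_{\mathbf b}^jp|/p\le C_\tau\,(w(x)+w(y))\,e^{C\tau|y-x|^2},\qquad w=\int_0^1t^{-1/2}\,\mathsf g_{C_\tau t}*1_{2Q}\,dt .
$$
Young's inequality gives $w\le C/\kappa$ and $\|w\|_2^2\le C\kappa^{-d-2}$. Put
$$
\Sigma=\sum_i\big(w(Y_{i-1})^2+w(Y_i)^2\big)e^{C\tau|Y_i-Y_{i-1}|^2}.
$$
By Lemma 1(ii), any fixed $L^r$ norm of $\Sigma$ is at most $C\ell(1+m\kappa^{-d-2})$ when $\tau$ is small enough.

Now $\partial_{\mathbf b}^j\log\mathbb L$ is a martingale with quadratic variation at most $C\Sigma$, plus a term bounded by $C\Sigma$ when $j\ge2$. Burkholder's inequality and Faà di Bruno's formula give
$$
\|\partial^j_{\mathbf b}\mathbb L\|_{L^1}\le C_j\big\{\ell(1+m\kappa^{-d-2})\big\}^{j/2}.
$$
Finally, $\alpha^2(1+m\kappa^{-d-2})\le\ell^{-2}(1+\rho m\kappa^{-d})$, and $(\rho m\kappa^{-d})^2=\kappa^{4-d}m/n\le1$. ∎

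Lemma 5 requires new eddies that are finer than those already present, and its weights have both signs. The next lemma produces probability measures despite these two constraints.

Fix an integer $J_1$ and a finite set $\Omega$ of marks. A *configuration* $\zeta$ is a set of sites $(Q,j)$, $1\le j\le J_1$, each carrying one mark. We call $j$ the level of the site. A configuration is *rooted* if each of its sites $(Q,j)$ with $j\ge2$ has a parent, meaning a site $(Q',j-1)\in\zeta$ with $Q'\sim Q$.

Let $j_Q(\zeta)$ be one plus the highest level occupied in the cells $Q'\sim Q$, with $j_Q=1$ if there is none. For real numbers $r_{j,\omega}$, define on rooted configurations
$$
\mathcal G\Psi(\zeta)=\sum_{Q:\,j_Q\le J_1}\ \sum_{\omega\in\Omega}r_{j_Q,\omega}\,\Psi\big(\zeta\cup\{(Q,j_Q,\omega)\}\big).
$$

**Lemma 7.** Suppose that $\sum_\omega r_{j,\omega}=0$ for each $j$, that $\varpi\to0$, and that $\max|r_{j,\omega}|=o(\varpi)$. Let $\pi_0(\zeta)\propto\varpi^{|\zeta|}$ on rooted configurations. For large $n$ and $0\le t\le1$, the measure $\pi_t=\pi_0e^{t\mathcal G}$ is a probability measure, and
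$$
\pi_t(\text{level }J_1\text{ is occupied})\le C(\kappa/\varepsilon)^d\varpi^{J_1}.
$$

*Proof.* Since $\mathcal G1=0$, the total mass of $\pi_t$ is $1$. Expanding the exponential gives
$$
\pi_t(\zeta)=\pi_0(\zeta)\mathcal Z_t(\zeta),\qquad \mathcal Z_t(\zeta)=\sum_{S\subset\zeta}w(S),
$$
where
$$
w(S)=1_{\{\zeta\setminus S\text{ rooted}\}}\ \nu(S)\prod_{(Q,j,\omega)\in S}\frac{t\,r_{j,\omega}}{\varpi}.
$$
Here $\nu(S)\in[0,1]$ is the fraction of orderings in which the sites of $S$ can be added to $\zeta\setminus S$ by moves of $\mathcal G$.

Join two sites when their cells are within distance two in the graph $\sim$. The resulting graph has bounded degree. Whether a move at $Q$ is allowed depends only on the cells $Q'\sim Q$. Also, a site and all its parents are mutually joined. Hence $w$ is multiplicative over the connected components of $S$, and $|w(S)|\le o(1)^{|S|}$.

Thus $\mathcal Z_t(\zeta)$ is a polymer partition function. By Kotecký and Preiss (1986), it does not vanish provided that, for every connected $S$,
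$$
\sum_{S'}|w(S')|e^{|S'|}\le|S|,
$$
where the sum runs over the connected sets $S'$ that meet or are joined to $S$. At most $C^k$ connected sets of size $k$ contain a given site, so the condition holds for large $n$. Since $\mathcal Z_0=1$, continuity gives $\mathcal Z_t>0$.

The function $\mathcal Z_t$ also factorizes over the components of $\zeta$. A component of size $k$ contributes a factor at most $2^k$, and deleting it leaves a rooted configuration. So a prescribed marked component of size $k$ occurs with probability at most $(2\varpi)^k$. A component that reaches level $J_1$ has at least $J_1$ sites. Summing over such components proves the bound. ∎

**Proof of Theorem 1.** If $d\le2$, append independent Brownian coordinates to reach $d=3$, where $\gamma$ is still $1/2$. So assume $d\ge3$.

Suppose that earlier data have provided $A_0$ with $|A-A_0|\prec\varepsilon$. From a further fixed fraction of the data we construct $\bar Z$ such that, with probability tending to one,
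$$
|A_0+\bar Z-A|\prec\varepsilon|A-A_0|+n^{-\gamma}. \tag{4.12}
$$

*The case $n\varepsilon^d\le1$.* Here $m=1$. Run the trials of Lemma 4 one after another. After each success, evaluate $Z$ at the $J$ measures $\hat y$. Choose $N$, independently of $\eta$, so large that the departure from independence changes the mean of $Z$ by $O(1/n)$.

Given the past and success, Lemma 3(a) bounds the bias. Hoeffding's decomposition and Lemma 3(b) show that the variance is $\prec n^{1-2\gamma}$. With probability tending to one, at least $n/\ell^4$ successes occur in the available time. Let $\bar Z$ be the average over the first $\lfloor n/\ell^4\rfloor$ of them. The centred values are martingale differences, so Chebyshev's inequality gives (4.12).

*The case $n\varepsilon^d>1$.* Take $J+1$ blocks of length $n'\asymp n$, each preceded by a gap of the same length. By Lemma 1(ii), we may treat them as independent and stationary on the torus.

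Choose $V\asymp(\varepsilon\ell)^{-d}$ disjoint balls $B$ of radius $\ell$. From the first block, form a histogram with $(nh_n)^c$ bins, for a small $c>0$. By (4.3) and a union bound, it provides constants $c_B$ such that, with probability tending to one, $|\mu_*/c_B-1|\le n^{-c_0}$ on every ball $2B$. This requirement fixes $c_0$.

Since $\mu_*=P_1^*\mu_*\in\mathcal S^{s+1}$, a smooth cutoff extends $\mu_*/c_B$ from $B$ to the design density of a local model with drift $\beta$. Take the centre of $B$ as the origin. Each remaining block then gives an unbiased measurement of $\phi y$,
$$
\hat y_B=\phi\cdot\Big\{\frac1{c_Bn'\varepsilon^d}\sum_i\delta_{Y_{i-1}}\,(1,z_i,z_iz_i^{\mathsf T}-A_0)-(1,0,0)\Big\},\qquad z_i=Y_i-Y_{i-1}.
$$
Let $\bar Z$ be the average over $B$ of $Z$ evaluated at these $J$ measurements.

Separate the sums into martingale parts and additive functionals. From (4.3) and $|f|+|q-A_0|\prec\varepsilon$, we obtain three bounds on covariance operators:

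- On one ball, all components have covariance $\prec1/m$.
- On all balls jointly, the second and third components have covariance $\prec1/m$.
- On all balls jointly, the first component has covariance $\prec\varepsilon^{-2}/m$.

Consider a term of Hoeffding's decomposition with random slots $S$. Choose a slot in $S$ that carries a second or third component if there is one, and any slot in $S$ otherwise. Condition on the other slots and apply the joint bound to the chosen slot. Then apply the one-ball bound to the others.

The loss $\varepsilon^{-2}$ occurs only when Lemma 3(b) gains $\varepsilon^2$. Hence
$$
\operatorname{Var}\bar Z\prec V^{-1}(n/m)\,n^{-2\gamma}\prec n^{-2\gamma}.
$$
Together with Lemma 3(a), this proves (4.12).

*Iteration.* The realized covariance of an initial block has error $\prec\varepsilon$ with probability tending to one. Apply (4.12) on $\lceil1/a\rceil$ successive blocks, projecting on the convex set $\mathcal A$ at each stage. This is allowed because $n^{-\gamma}\le\varepsilon$. Since $\varepsilon^{1/a}=n^{-1/2}$, the final error is $\prec n^{-\gamma}$. It remains to take $\eta$ small. ∎

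**Proof of Theorem 2.** At least $N_0+1$ blocks in each group contain no jump of the drift. By Theorem 1 and the Markov property, $|\bar A_j-A_j|\le Cn^{-\gamma+\delta/3}$ for $j=1,2$, with probability tending to one uniformly. Both assertions follow. ∎

**Proof of Theorem 3.** If $\gamma=1/2$, take the zero drift. The two Gaussian laws are then at distance $O(\sqrt n\,\vartheta_n)$.

Now let $\gamma<1/2$. Put $\delta'=\min(\delta,1)$ and $\varpi=n^{-\delta'/3}$. Choose $J_1$ so that
$$
n(\kappa/\varepsilon)^{2d}\varpi^{J_1}\to0. \tag{4.13}
$$
Choose $\eta$ so that $\ell^{(2s+2)(J_1+1)}\le n^{\delta'/3}$, and set $\alpha=\theta(\kappa\ell^{J_1+1})^{-s}$.

For a large integer $N_2$, let $d_0,\dots,d_{N_2}$ satisfy $\sum_kd_kF(k)=F''(0)$ for all polynomials $F$ of degree at most $N_2$. A mark is a triple $\omega=(l,k,\mathrm{Re})$ or $(l,k,\mathrm{Im})$, where $1\le l\le N_1$ and $0\le k\le N_2$. At the site $(Q,j)$, it stands for the corresponding real or imaginary part of
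$$
k\alpha\,\mathbf b_{Q,\,l\kappa\ell^j}.
$$
Let $\beta_\zeta$ be the sum of the fields in $\zeta$. It is divergence-free. A bounded number of these fields overlap at any point, so $\|\nabla^j\beta_\zeta\|_\infty\le C\theta/\ell$ for $j\le s$. Thus (4.1) holds for large $n$.

Set
$$
r_{j,\omega}=\tfrac18\,\vartheta_n\,c_l\,(l\kappa\ell^j)^2\,\alpha^{-2}d_k .
$$
Then $\sum_\omega r_{j,\omega}=0$, and
$$
|r_{j,\omega}|\le C\vartheta_n\rho^{-1}\ell^{(2s+2)(J_1+1)}=o(\varpi).
$$
Lemma 7 therefore provides probability measures $\pi_t$, $0\le t\le1$.

Let $\Psi(\sigma,\zeta)$ be the probability of any fixed event under the parameters $(\sigma,\beta_\zeta)$. Then
$$
\frac d{dt}\sum_\zeta\pi_t(\zeta)\,\Psi(1-t\vartheta_n,\zeta)=\sum_\zeta\pi_t(\zeta)\,\big(\mathcal G\Psi-\vartheta_n\partial_\sigma\Psi\big)(1-t\vartheta_n,\zeta). \tag{4.14}
$$

Suppose that level $J_1$ is empty in $\zeta$. Then Lemma 5 applies to $\beta_\zeta$ with $\Lambda_Q=\kappa\ell^{j_Q-1}$. We have $\partial_{\mathbf b}\partial_{\bar{\mathbf b}}=\partial^2_{\operatorname{Re}\mathbf b}+\partial^2_{\operatorname{Im}\mathbf b}$. So $\mathcal G$ is $\vartheta_n$ times the second-order operator in that lemma, with second derivatives replaced by finite differences.

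By Taylor's formula and Lemma 6, each replacement has error $O(\alpha^{-2}\ell^{-N_2/2})$. The total error is $o(1)$ when $N_2$ is large. Hence
$$
|\mathcal G\Psi-\vartheta_n\partial_\sigma\Psi|\le C\vartheta_n\rho^{-1}\log n+o(1)=o(1).
$$

For the other configurations, use $|\mathcal G\Psi|\le C(\kappa/\varepsilon)^d$ and $|\partial_\sigma\Psi|\le C\sqrt n$. The second bound follows from Lemma 1(i). By Lemma 7 and (4.13), these configurations contribute $o(1)$ to (4.14).

Thus (4.14) is $o(1)$, uniformly in $t$, the event and the starting point. Integrating over $t\in[0,1]$ and returning to the original scale proves the theorem. ∎

**Proof of Corollary 4.** Take $A_t=I$ and $b_t=0$ up to observation $\lceil n/2\rceil$. Afterwards use one of the two mixtures of Theorem 3. The first lies in $H_0$ and the second lies in $H_1(\vartheta_n)$. By the Markov property, their total variation distance tends to zero. This proves the assertion on tests, and Theorem 2 gives the matching upper bound.

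An estimator with error below $\vartheta_n/2$, uniformly with probability tending to one, would distinguish the two mixtures of Theorem 3. Together with Theorem 1, this proves the assertion on estimation. ∎

## References

Aronson, D. G. (1967). Bounds for the fundamental solution of a parabolic equation. *Bull. Amer. Math. Soc.*, **73**, 890–896.

Bahouri, H., Chemin, J.-Y., Danchin, R. (2011). *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer.

Bertail, P., Clémençon, S. (2006). Regenerative block bootstrap for Markov chains. *Bernoulli*, **12**, 689–712.

Bickel, P. J., Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, **50**, 381–393.

Birgé, L., Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.*, **23**, 11–29.

Chorowski, J. (2018). Nonparametric volatility estimation in scalar diffusions: optimality across observation frequencies. *Bernoulli*, **24**, 2934–2990.

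Cotter, C. J., Pavliotis, G. A. (2009). Estimating eddy diffusivities from noisy Lagrangian observations. *Commun. Math. Sci.*, **7**, 805–838.

De Gregorio, A., Iacus, S. M. (2008). Least squares volatility change point estimation for partially observed diffusion processes. *Comm. Statist. Theory Methods*, **37**, 2342–2357.

Gobet, E. (2002). LAN property for ergodic diffusions with discrete observations. *Ann. Inst. H. Poincaré Probab. Statist.*, **38**, 711–737.

Gobet, E., Hoffmann, M., Reiß, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.*, **32**, 2223–2253.

Gubinelli, M., Imkeller, P., Perkowski, N. (2015). Paracontrolled distributions and singular PDEs. *Forum Math. Pi*, **3**, e6.

Hoffmann, M., Ray, K. (2022). Nonparametric Bayesian estimation in a multidimensional diffusion model with high frequency data. arXiv:2211.12267.

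Kerkyacharian, G., Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.*, **24**, 485–507.

Kessler, M. (1997). Estimation of an ergodic diffusion from discrete observations. *Scand. J. Statist.*, **24**, 211–229.

Kotecký, R., Preiss, D. (1986). Cluster expansion for abstract polymer models. *Comm. Math. Phys.*, **103**, 491–498.

Lee, S. (2011). Change point test for dispersion parameter based on discretely observed sample from SDE models. *Bull. Korean Math. Soc.*, **48**, 839–845.

Lunardi, A. (1995). *Analytic Semigroups and Optimal Regularity in Parabolic Problems*. Birkhäuser.

Majda, A. J., Kramer, P. R. (1999). Simplified models for turbulent diffusion: theory, numerical modelling, and physical phenomena. *Phys. Rep.*, **314**, 237–574.

Negri, I., Nishiyama, Y. (2017). Z-process method for change point problems with applications to discretely observed diffusion processes. *Stat. Methods Appl.*, **26**, 231–250.

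Nguyen, D. (2026). Exact and approximate maximum likelihood estimation for multivariate diffusions under high-frequency sampling. arXiv:2611.22675.

Nickl, R. (2024). Consistent inference for diffusions from low frequency measurements. *Ann. Statist.*, **52**, 519–549.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, **43**, 309–318.

Robins, J., Li, L., Tchetg, E., van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, **2**, 335–421.

Shen, Y., Gao, C., Witten, D., Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.*, **48**, 3589–3618.

Song, J. (2020). Robust test for dispersion parameter change in discretely observed diffusion processes. *Comput. Statist. Data Anal.*, **142**, 106832.

Song, J., Lee, S. (2009). Test for parameter change in discretely observed diffusion processes. *Stat. Inference Stoch. Process.*, **12**, 165–183.

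Tonaki, Y., Kaino, Y., Uchida, M. (2020). Adaptive tests for parameter changes in ergodic diffusion processes from discrete observations. arXiv:2004.13998.

Tonaki, Y., Uchida, M. (2021). Change point inference in ergodic diffusion processes based on high frequency data. arXiv:2104.11438.

Uchida, M., Yoshida, N. (2012). Adaptive estimation of an ergodic diffusion process based on sampled data. *Stochastic Process. Appl.*, **122**, 2885–2924.

Wang, L., Brown, L. D., Cai, T. T., Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, **36**, 646–664.

Zvonkin, A. K. (1974). A transformation of the phase space of a diffusion process that removes the drift. *Math. USSR-Sb.*, **22**, 129–149.
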